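# The Price of Scalar Hop Weights: Sharp Limits of Linear Aggregation under Structure Shifts in Multi-Class Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network can be adapted to a new graph by retuning one scalar weight per hop. This is well understood for two classes. With many classes, a shift changes a whole compatibility matrix, and it is unclear how much scalars can repair. We answer this question for linear aggregation in the local limit of contextual block models with $C$ balanced classes and equal expected degrees. The *price* of scalar weights is the worst-case factor in signal-to-noise ratio that they lose against matrix weights of unlimited depth. For isotropic Gaussian attributes of strength $s\to0$, we prove that the price is asymptotic to $(C-1)/\vartheta(s^{1/(C-1)})^2$, uniformly in $C$, where $\vartheta$ is Jacobi's theta function. When $C\gg\log(1/s)$, one explicit filter that ignores the compatibility matrix has asymptotically the same price. In that regime we also find the exact limiting price of $\alpha\log(1/s)$ parallel filters. For strong attributes with condition number $\kappa$ and $C\ge3$, the price tends to $(1+\kappa)^2/(4\kappa)$, and a fixed two-hop filter attains it.

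## 1 Introduction

The way classes connect often differs between the graph on which a graph neural network (GNN) is trained and the graph on which it is used. Bao et al. (2025) observed that such *structure shifts* damage node representations, so that repairing the classifier is not enough. Their method, Matcha, retunes the scalars that mix the hops. They derive the best scalars for two classes, and they apply the method to graphs with up to forty.

With two balanced classes, one number describes how labels correlate along an edge. With $C$ classes there are $C-1$ class contrasts. Some may be homophilic and others heterophilic, and each prefers different hop weights. A scalar filter must serve all of them at once. Other methods therefore adapt one weight per pair of classes (Liu et al., 2024; Hsu et al., 2026).

In this paper, we ask how much is lost by adapting only scalars, and how much more is lost by not adapting them at all. We study linear aggregation in balanced contextual block models with equal expected degrees, and we allow every compatibility matrix and every depth. The classifier is always refitted optimally. Adapted weights may use full knowledge of the target model, so our lower bounds hold for every adaptation loss. Our contributions are as follows.

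- **The price of adapted scalars.** For isotropic attributes of strength $s<1$, we determine the price up to an additive constant for every $C$, and up to a factor $1+o(1)$ as $s\to0$. It is about $C-1$ for few classes and saturates near $\pi^{-1}\log(1/s)$ for many. At large degree, this gap can separate vanishing accuracy from near-perfect accuracy.
- **Filters that need no adaptation.** One explicit filter has price at most $\pi^{-1}\log(1/s)+8$ under every shift. With $r\sim\alpha\log(1/s)$ filters and $C\gg\log(1/s)$, the retained fraction of the signal-to-noise ratio tends to $\frac2\pi\arctan\sinh(\pi^2\alpha/2)$, whether the filters are adapted or frozen.
- **The effect of anisotropy.** For strong attributes and $C\ge3$, the limiting price depends only on the condition number of the class means. A frozen two-hop filter attains it.

## 2 Related works

**Adaptation to structure shifts.** Matcha (Bao et al., 2025) is the closest work. Its analysis has two classes and gives all nodes the same neighborhood composition. We use the exact-distance hops of its appendix, but allow many classes and random neighborhoods. Pairwise alignment is studied by Liu et al. (2024), Hsu et al. (2026) and Noh & Ha (2026). We know of no earlier sharp comparison between scalar and matrix hop weights under such shifts.

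**Expressiveness of graph filters.** GPRGNN (Chien et al., 2021) shares one filter across channels, whereas MixHop (Abu-El-Haija et al., 2019) uses a matrix per hop. Wang & Zhang (2022), Roth (2026) and Wang et al. (2026) identify limits on what shared or spectral filters can express. Zhu et al. (2020) showed that two-hop neighborhoods remain useful under heterophily, an idea that Theorem 4.3 makes quantitative.

**Depth in block models.** Kloumann et al. (2017) derive geometric hop weights from a block model. Duranthon & Zdeborová (2025) and Baranwal (2026) study the value of depth in a fixed contextual model (Deshpande et al., 2018). Our moment recursion is the classical one of Kesten & Stigum (1966), combined with Kalman's information recursion.

**Analytic tools.** We use the interpolation method of Cohn & Kumar (2007), Landau's (1913) extremal polynomials, the eigenvalue-sum argument of Li & Yau (1983), and the matrix Kantorovich inequality (Marshall & Olkin, 1990). The eigenvalue law behind Theorem 4.2 goes back to Kac et al. (1953).

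## 3 Analysis

Subsection 3.1 defines the model and the price. Subsection 3.2 determines the price of adapted scalars. All proofs are in Appendix A.

### 3.1 Preliminaries

**Graph.** There are $N$ nodes with independent uniform labels in $\{1,\dots,C\}$. Put $n=C-1$. The compatibility matrix $P$ is symmetric and stochastic. Nodes with labels $a,b$ are joined independently with probability $dCP_{ab}/N$. We work in the local limit $N\to\infty$. This is a Poisson($d$) branching tree in which a child of an $a$-node has label $b$ with probability $P_{ab}$. The root has label $y$.

**Structure shift.** Let $\varphi(1),\dots,\varphi(C)\in\mathbb R^n$ be a regular simplex with $\mathbb E\varphi(y)=0$ and $\mathbb E\varphi(y)\varphi(y)^\top=I$. Write
$$P_{ab}=\big(1+d^{-1/2}\varphi(a)^\top T\varphi(b)\big)/C$$
with $T$ symmetric. Every symmetric $T$ occurs once $d\ge n^2\|T\|^2$. For two classes with homophily $h$, we have $T=\sqrt d\,(2h-1)$. A structure shift changes $d$ and $T$.

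**Attributes.** Node $v$ has attributes $x_v=M\varphi(y_v)+\mathcal N(0,I)$, with independent noise and $G=M^\top M\succ0$. They are *isotropic with strength $s$* if $G=s^2I$. Equivalently, all pairs of class means are at squared distance $2Cs^2$.

**Representations.** The hop features of the root are
$$h_k=d^{-k/2}\sum_{v\text{ at distance }k}x_v .$$
A *scalar filter* outputs $\sum_{k=0}^K\gamma_kh_k$. We identify it with the real polynomial $f(z)=\sum\gamma_kz^k$ and put $\|f\|^2=\sum\gamma_k^2$. A *matrix filter* outputs $\sum_{k=0}^KW_kh_k$. The depth $K$ is finite but arbitrary.

Suppose a representation $Z$ has class means $B\varphi(y)$ and average within-class covariance $\Sigma$. Its *separation matrix* is $J=B^\top\Sigma^{+}B$. This is Fisher's signal-to-noise ratio for all class contrasts. The best linear estimate of $\varphi(y)$ from $Z$ has error covariance $(I+J)^{-1}$.

**Proposition 3.1.** *Let $f_k(t)=\sum_{i\ge k}\gamma_it^{i-k}$.*

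*(a) For every $d$, a nonzero scalar filter has separation matrix*
$$J_f=f(T)\Big(\|f\|^2G^{-1}+\sum_{k\ge1}f_k(T)^2\Big)^{-1}f(T).\tag{1}$$

*(b) For every $d$, the largest separation matrix of a depth-$K$ matrix filter is $J_K$, where $J_0=G$ and $J_{K+1}=G+T(I+J_K^{-1})^{-1}T$. These matrices increase to a limit $J^*\preceq G+T^2$.*

*(c) Let $d\to\infty$ with $T,M,K$ fixed. Given $y$, the hop features converge to a Gaussian vector whose covariance does not depend on $y$. In this limit, degree-$K$ polynomials in the normalized adjacency matrix, as used by GPRGNN, give exactly the scalar filters of depth $K$.*

We call the limit in (c) the *large-degree model*.

**Price.** The price of a representation is the least $\Pi$ with $J^*\preceq\Pi J$. In the large-degree model, the representation is then at least as informative, for every decision problem about $y$, as the optimal one with its noise variance multiplied by $\Pi$. For isotropic attributes, define
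$$\Pi_{\rm ad}(C,s)=\sup_T\inf_f\ \mathrm{price},\qquad \Pi_{\rm fr}(C,s)=\inf_f\sup_T\ \mathrm{price}.$$
These are the prices of *adapted* and *frozen* weights. A frozen filter uses the observable average degree to normalize $h_k$, but knows nothing about $P$. For $s<1$ we write $\ell=\log(1/s)$.

### 3.2 The price of adapting scalars

Let $\vartheta(q)=\sum_{k\in\mathbb Z}q^{k^2}$. Jacobi's two-square identity and Poisson summation give three forms of the same quantity:
$$\Theta(n,\ell)=\frac{n}{\vartheta(e^{-\ell/n})^2}=\frac{n}{\sum_{k\in\mathbb Z}\operatorname{sech}(k\ell/n)}=\frac{\ell/\pi}{\sum_{k\in\mathbb Z}\operatorname{sech}(\pi^2kn/\ell)}.\tag{2}$$

**Theorem 3.2 (Adapted scalars).** *For isotropic attributes, every $C\ge2$ and every $0<s<1$,*
$$\Big(1-\frac1{2\ell}\Big)\Theta(n,\ell)\ \le\ \Pi_{\rm ad}(C,s)\ \le\ \min\{C-1,\ \Theta(n,\ell)+5\}.$$
*Consequently, as $s\to0$ and uniformly in $C$,*
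$$\Pi_{\rm ad}(C,s)=(1+o(1))\,\frac{C-1}{\vartheta\big(s^{1/(C-1)}\big)^2}.$$

The formula has a geometric explanation. Give an eigenvalue $t\in(-1,1)$ of $T$ the position $u=\operatorname{artanh}t$. For weak attributes, the best filters for two eigenvalues have correlation about $\operatorname{sech}(u-u')$. Randomness in the neighborhood confines the conflict between contrasts to an interval of length about $\ell$. Spacing the $C-1$ eigenvalues evenly on this interval gives an asymptotically hardest shift.

Small $s$ arises naturally with many classes. If the distance between class means is fixed and $C\to\infty$, then $s^2\propto1/C$, and the price is asymptotic to $(\log C)/(2\pi)$. Its effect depends on the loss.

**Proposition 3.3 (Squared error and accuracy).** *Let the attributes be isotropic.*

*(a) For all $C,d,T$, all $s>0$ and all $\varepsilon>0$, some scalar filter has $(I+J_f)^{-1}\preceq(\frac43+\varepsilon)(I+J^*)^{-1}$.*

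*(b) There are large-degree models with $C\to\infty$ and $s^2=20/(C-1)$ in which a matrix filter with a linear classifier has accuracy $1-o(1)$, while every scalar filter with every classifier has accuracy $O(1/\log C)$.*

## 4 Proposed filters

A one-hop filter $1+\gamma z$ with $\gamma\ne0$ has infinite frozen price, because it erases any contrast with $t=-1/\gamma$. In this section we construct filters that avoid such failures under every shift.

### 4.1 One filter for all shifts

Let $c_i=4^{-i}\binom{2i}{i}$ and $m=\lceil1.2/s\rceil$. We use even hops only:
$$f(z)=\sum_{i=0}^{m-1}(c_i+c_m)\,z^{2i}.\tag{3}$$
This is Landau's truncation of $(1-z^2)^{-1/2}$, with a correction for the missing tail.

**Theorem 4.1 (Frozen scalars).** *For isotropic attributes with $0<s<1$, the filter (3) has price at most $\ell/\pi+8$ for all $C,d,T$. For every $C\ge2$,*
$$\frac\ell\pi-\frac1{2\pi}\le\Pi_{\rm fr}(C,s)\le\frac\ell\pi+8 .$$

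For two classes, adaptation lowers the price from about $\ell/\pi$ to $1$. If instead $s\to0$ and $C/\ell\to\infty$, then (2) gives $\Pi_{\rm ad}/\Pi_{\rm fr}\to1$. Adaptation can still help on a particular graph, but it no longer improves the worst case to first order.

### 4.2 Several filters

We can also concatenate the outputs of $r$ scalar filters. Let $\Pi^{(r)}_{\rm ad}$ and $\Pi^{(r)}_{\rm fr}$ be the resulting prices.

**Theorem 4.2 (Width).** *Let the attributes be isotropic. If $s\to0$, $C/\ell\to\infty$ and $r/\ell\to\alpha\in(0,\infty)$, then*
$$\lim\frac1{\Pi^{(r)}_{\rm ad}}=\lim\frac1{\Pi^{(r)}_{\rm fr}}=\frac2\pi\arctan\sinh\frac{\pi^2\alpha}{2}.$$

In this regime, order $\log(1/s)$ filters are necessary and sufficient to retain any fixed fraction in $(0,1)$ of the optimum. Only the classifier needs to be adapted.

### 4.3 Anisotropic attributes

**Theorem 4.3 (Anisotropy).** *Suppose the eigenvalues of $G$ lie in $[\lambda/\kappa,\lambda]$. For all $C,d,T$, the filter $f(z)=1+z^2/\lambda$ satisfies*
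$$J^*\preceq G+T^2\preceq\Big(1+\frac1\lambda+\frac1{\lambda^2}\Big)\frac{(1+\kappa)^2}{4\kappa}\,J_f .$$
*Conversely, for all $C\ge3$, $\lambda>0$, $\kappa\ge1$ and $\varepsilon>0$, there are such a $G$ and a matrix $T$ for which every scalar filter has price at least $(1+\kappa)^2/(4\kappa)-\varepsilon$.*

The matrix $G+T^2$ is the separation matrix of the root's attributes together with the true class counts of its neighbors. For strong isotropic attributes, one frozen two-hop filter therefore nearly matches this oracle, for every compatibility matrix.

## 5 Conclusion

We determined how much of a multi-class structure shift scalar hop weights can repair in balanced block models. With weak isotropic attributes, the price follows a theta-function law and grows at most logarithmically in $1/s$. With strong attributes, it is set by the anisotropy of the class means. When there are enough classes, a frozen filter asymptotically matches the worst-case guarantee of ideal adaptation in both regimes.

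## Appendix A. Theoretical analysis

### A.1 Proof of Proposition 3.1

Let $a_k=d^{-k/2}\sum_{|v|=k}\varphi(y_v)$, where $|v|$ is the distance to the root. Given the earlier generations, the class counts in generation $k$ are independent Poisson variables. Each has unconditional mean $d^k/C$. Hence
$$a_0=\varphi(y),\qquad a_k=Ta_{k-1}+\epsilon_k,\qquad h_k=Ma_k+\xi_k .$$
The vectors $\epsilon_k,\xi_k$ are centered given $y$, mutually uncorrelated, and have identity covariance.

**(a)** The output is $Mf(T)a_0+M\sum_{k\ge1}f_k(T)\epsilon_k+\sum_k\gamma_k\xi_k$. Now use $M^\top(cI+MVM^\top)^{-1}M=(cG^{-1}+V)^{-1}$.

**(b)** Separation matrices depend only on these moments, so we may take the noises to be independent Gaussians. Then $J$ is the Fisher information about $a_0$. Its largest value is the information $J_K$ in $(h_0,\dots,h_K)$, which a linear sufficient statistic attains.

The features $h_1,\dots,h_{K+1}$ are equivalent to one observation
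$$a_1+\mathcal N(0,J_K^{-1})=Ta_0+\mathcal N(0,I+J_K^{-1}).$$
Adding the information $G$ in $h_0$ gives the recursion. Information increases with $K$, and the recursion bounds it by $G+T^2$.

**(c)** The conditional Poisson means are $(1+o(1))d^k/C$ in probability. Apply the central limit theorem one generation at a time. Given $y$, the noises converge to independent standard Gaussians.

With probability tending to one, all degrees within distance $K$ are $(1+o(1))d$. Let $\tilde A$ be the normalized adjacency matrix. Counting walks shows that the root's row of $(\sqrt d\tilde A)^k$ has entries $(b_{ki}+o(1))d^{-i/2}$ at distance $i\le k$, for constants $b_{ki}$ with $b_{kk}=1$.

Given the unlabeled tree, the covariance of $x_v$ and $x_w$ is $O(d^{-\operatorname{dist}(v,w)/2})$. Summing over pairs at depth $i$ gives $O(d^i)$. So the $o(1)$ terms contribute a vanishing second moment, and the output is $\sum_ib_{ki}h_i+o(1)$ in probability. This triangular change of basis is invertible. ∎

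### A.2 Reduction to one variable

In A.2–A.7 the attributes are isotropic and $g=s^2$. In an eigenbasis of $T$, the model splits into uncorrelated scalar models. Thus $J^*=j(T)$, where $j=j(t)$ is the positive solution of
$$j=g+\frac{t^2j}{1+j},\qquad\text{equivalently}\qquad j=t^2-1+g+\frac gj.\tag{4}$$
The function $j$ is even and increases with $|t|$. Equation (4) gives $j\le g+t^2j$ and $(1-t^2)j=g+gj-j^2$. Therefore
$$1-\frac{g}{(1-t^2)^2}\le\frac{(1-t^2)\,j(t)}g\le1\qquad(|t|<1).\tag{5}$$
It also gives
$$j(t)\le j(1)+(t^2-1)_+,\qquad j(1)^2=g(1+j(1)),\qquad j(1)\le1.62s\ \text{ if }s\le1.\tag{6}$$

Put $D_tf(z)=(f(z)-f(t))/(z-t)=\sum_{k\ge1}f_k(t)z^{k-1}$. By (1), $J_f=j_f(T)$, where
$$j_f(t)=\frac{f(t)^2}{\|f\|^2/g+\|D_tf\|^2}.$$
The price is the maximum, over the eigenvalues $t$ of $T$, of
$$p_f(t)=\frac{j(t)}{j_f(t)}=\frac{j(t)\|f\|^2}{gf(t)^2}+\frac{j(t)\|D_tf\|^2}{f(t)^2}.\tag{7}$$
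For several filters, $j_f(t)$ is replaced by its maximum over their span.

We may use any power series with radius of convergence greater than $\max(1,|t|)$, because its Taylor polynomials approach the same price. For $|\beta|<1$, let
$$e_\beta(z)=\frac{\sqrt{1-\beta^2}}{1-\beta z}.$$
In the coefficient inner product,
$$\|e_\beta\|=1,\qquad\langle f,e_\beta\rangle=\sqrt{1-\beta^2}\,f(\beta),\qquad\langle e_{\tanh u},e_{\tanh v}\rangle=\operatorname{sech}(u-v).$$
Moreover $D_te_\beta=\beta(1-\beta^2)^{-1/2}e_\beta(t)\,e_\beta$. If $f$ is a nonnegative combination of $e_\beta$'s with $|\beta|\le b$, the triangle inequality gives
$$\|D_tf\|^2\le\frac{b^2}{1-b^2}f(t)^2\qquad(|t|\le1).\tag{8}$$

**Lemma A.1 (Reflection).** *Given a nonzero polynomial $f$, finitely many real points and $\varepsilon>0$, there is a polynomial $F$ such that at these points*
$$j_F(t)\ge j_f(t)-\varepsilon\ \ \text{if }|t|\le1,\qquad j_F(t)\ge t^2-1+j_f(1/t)-\varepsilon\ \ \text{if }|t|>1.$$

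*Proof.* Let $t_i$ be the distinct points outside $[-1,1]$, with Lagrange basis $L_i$. For any values $v_i$, put
$$F=f+\sum_i(v_i-f(t_i))(z/t_i)^KL_i .$$
Then $F(t_i)=v_i$, and $F\to f$ uniformly on a disc of radius greater than one as $K\to\infty$. This handles $|t|\le1$.

Now take $t=t_i$ and $v=v_i$. On the unit circle $|z-t|=|t||z-1/t|$, and $1/(z-1/t)$ has only negative frequencies. Parseval's identity gives
$$\|D_tF\|^2\to\frac{\|D_{1/t}f\|^2}{t^2}+\frac{(v-f(1/t))^2}{t^2-1}.$$
For $a,b>0$, we have $\sup_v v^2/(a+(v-w)^2/b)=b+w^2/a$. Apply this with $b=t^2-1$, $w=f(1/t)$ and $a=\|f\|^2/g+\|D_{1/t}f\|^2/t^2$. Since $t^2>1$, we have $w^2/a\ge j_f(1/t)$. ∎

For $|t|>1$, equation (4) gives $j(t)-j(1/t)\le t^2-t^{-2}\le2(t^2-1)$. So, to prove $\Pi_{\rm ad}\le\Pi$ with $\Pi\ge2$, it suffices to treat $n$ eigenvalues in $[-1,1]$.

### A.3 Equal spacing minimizes energy

The next lemma is a weighted form of the optimality of regular polygons. We follow the method of Cohn & Kumar (2007).

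**Lemma A.2.** *Let $\psi(u)=\sum_{k\in\mathbb Z}\operatorname{sech}(u+kL)$. For real $u_1,\dots,u_n$ and weights $a_i\ge0$,*
$$\sum_{i,k}a_ia_k\psi(u_i-u_k)\ge\frac{(\sum_ia_i)^2}{\Theta(n,L)}.$$

*Proof.* Regard $\psi$ as a function of $\theta=2\pi u/L$, and normalize $\sum a_i=1$. By (2), the right side is the mean of $\psi$ over the grid $2\pi k/n$, $0\le k<n$.

The product formula for $\cosh$ shows that $\operatorname{sech}u$ is a mixture of Gaussians $e^{-bu^2}$. By Jacobi's triple product, a periodized Gaussian is a positive multiple of
$$\prod_{k\ge1}\big((1-q^{2k-1})^2+2q^{2k-1}(1+\cos\theta)\big)$$
for some $q\in(0,1)$. Hence $\psi$ is a power series in $1+\cos\theta$ with nonnegative coefficients. It suffices to prove that the energy is at least the grid mean when $\psi=(1+\cos\theta)^p$.

For $0\le k\le n-1$ with $k\equiv n-1\pmod2$, the $q$-binomial theorem gives
$$Q_k(\theta):=\prod_{i=0}^{k-1}2\cos\Big(\frac\theta2+\frac{(2i-k+1)\pi}{2n}\Big)=\sum_{l=0}^ke^{\mathrm i(l-k/2)\theta}\prod_{i=1}^l\frac{\sin((k-i+1)\pi/n)}{\sin(i\pi/n)} .$$
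All coefficients are nonnegative, and the zeros are the $k$ grid points nearest $\pi$.

List $1$ and the products $Q_k^2$, $Q_kQ_{k+2}$ in order of degree. These are polynomials in $\cos\theta$ of degrees $0,\dots,n-1$, with positive leading coefficients. Each divides the next, and the last is $Q_{n-1}^2$.

Let $H$ be the Hermite interpolant of $\psi$ at the roots of $Q_{n-1}^2$, in the variable $\cos\theta$. All divided differences of $(1+x)^p$ on $[-1,1]$ are nonnegative. Newton's formula therefore shows that $H$ has nonnegative Fourier coefficients, and that $\psi-H$ is $Q_{n-1}^2$ times a nonnegative function. In particular $H\le\psi$, with equality at the nonzero grid points. Thus
$$\sum a_ia_k\psi(\theta_i-\theta_k)\ge\widehat H(0)+(\psi(0)-H(0))\sum a_i^2\ge\widehat H(0)+\frac{\psi(0)-H(0)}n .$$
Since $\deg H<n$, the coefficient $\widehat H(0)$ is the grid mean of $H$. So the last expression is the grid mean of $\psi$. ∎

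### A.4 Proof of Theorem 3.2

**Lower bound.** Divide $[-\ell/2,\ell/2]$ into $n$ equal intervals with midpoints $u_i$. Let $T$ have eigenvalues $t_i=\tanh u_i$. The Gram matrix of the $e_{t_i}$ has row sums, and hence norm, at most $n/\Theta(n,\ell)$. For every $f$,
$$\sum_i\frac{(1-t_i^2)j_f(t_i)}g\le\sum_i\frac{\langle f,e_{t_i}\rangle^2}{\|f\|^2}\le\frac n{\Theta(n,\ell)}.$$
By (5) and the convexity of $e^{4|u|}$,
$$\sum_i\frac{(1-t_i^2)j(t_i)}g\ge n-\sum_ie^{4|u_i|-2\ell}\ge n-\frac n\ell\int_{-\ell/2}^{\ell/2}e^{4|u|-2\ell}\,du\ge n-\frac n{2\ell}.$$
Comparing the two sums proves the bound.

**Upper bound $n$.** For $n=1$, scalar filters attain $J_K$. Let $n\ge2$. By Lemma A.1 we may assume $|t_i|\le1$. Put
$$j_i=j(t_i),\qquad\beta_i=\frac{t_i}{1+j_i},\qquad e_i=e_{\beta_i}.$$
Equation (4) gives $1-\beta_it_i=g/j_i$. It follows that
$$A_i:=\frac{j_i}{g\,e_i(t_i)^2}=\frac{1-\beta_it_i}{1-\beta_i^2},\qquad B_i:=\frac{j_i\beta_i^2}{1-\beta_i^2}=1-A_i .$$
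Choose the indexing so that $|t_1|$ is largest. Then $j_1$ is largest. So is $|\beta_1|$, because $\beta^2=(j-g)/(j+j^2)$ increases with $j$ in the range $j^2\le g+gj$.

Let $R_{ik}=e_k(t_i)/e_i(t_i)>0$. If $t_i\ge0$, then $0\le\beta_i\le t_i\le1$ and
$$\frac{\langle e_i,e_k\rangle}{R_{ik}}=\frac{1-\beta_i^2}{1-\beta_it_i}\cdot\frac{1-\beta_kt_i}{1-\beta_k\beta_i}\le\frac{(1-\beta_i)(1+t_i)}{1-\beta_it_i}\le2 .$$
The first inequality replaces $\beta_k$ by $-1$. The case $t_i<0$ is symmetric.

By Brouwer's theorem, some $a\in[0,1]^n$ satisfies
$$a_i=\Big(\sqrt{A_i}-\sum_{k\ne i}R_{ik}a_k\Big)_+\quad\text{for all }i.$$
Set $f=\sum a_ie_i$. Then $f(t_i)\ge\sqrt{A_i}\,e_i(t_i)$, so $gf(t_i)^2\ge j_i$. Also
$$\|f\|^2\le\sum_ia_i\Big(a_i+2\sum_{k\ne i}R_{ik}a_k\Big)\le\sum_{i:\,a_i>0}\Big(a_i+\sum_{k\ne i}R_{ik}a_k\Big)^2\le\sum_iA_i .$$
By (7) and (8), $p_f(t_i)\le\sum_kA_k+B_1\le n$.

**Upper bound $\Theta+5$.** Again assume $|t_i|\le1$. Define $\tau\in(0,1)$ by $\tau^2/(1-\tau^2)=j(1)/g$. Let $b_i=\tanh u_i$ be $t_i$ clipped to $[-\tau,\tau]$. By (6), the $u_i$ lie in an interval of length
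$$2\operatorname{artanh}\tau\le\log(4j(1)/g+2)\le\ell+2.2 .$$

Choose $a\ge0$ to maximize $2\sum a_i-\|f\|^2$, where $f=\sum a_ie_{b_i}$. At the maximum, $\langle f,e_{b_i}\rangle\ge1$, with equality whenever $a_i>0$. Thus $S:=\sum a_i=\|f\|^2$.

We claim that $gf(t_i)^2\ge j(t_i)$. For unclipped points this follows from (5). For $\tau<t\le1$, every $e_\beta$ satisfies $e_\beta(t)\ge\frac{1+\tau}2e_\beta(\tau)\ge\tau e_\beta(\tau)$. So a positive clipped point has
$$gf(t_i)^2\ge\frac{g\tau^2}{1-\tau^2}=j(1)\ge j(t_i).$$
Negative points are symmetric. Now (6)–(8) give
$$p_f(t_i)\le S+j(1)^2/g\le S+2.62 .$$

It remains to bound $S$. Let $u_-$ and $u_+$ be the extreme points with positive weight. Since $e^{-|u|}\le\operatorname{sech}u$, both sums $\sum_ia_ie^{-|u_i-u_\pm|}$ are at most one.

Apply Lemma A.2 with $L=\ell+5$. The central term of $\psi$ contributes $S$ to the energy. Using $\operatorname{sech}u\le2e^{-|u|}$, the other terms contribute at most $4e^{-2.8}/(1-e^{-5})<1/4$. Therefore $S^2\le\Theta(n,L)(S+1/4)$, which gives $S\le\Theta(n,L)+1/4$.

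By (2), $\Theta(n,\ell)/\ell$ decreases in $\ell$ and is at most $1/\pi$. Hence $\Theta(n,L)\le\Theta(n,\ell)+5/\pi$. The constants add up to less than $5$.

**Uniform asymptotics.** Take any sequence with $\ell\to\infty$. Along subsequences with $\Theta\to\infty$, the additive bound gives $\Pi_{\rm ad}/\Theta\to1$. Comparing the middle sum in (2) with an integral gives $\Theta\ge n/(1+\pi n/\ell)$. So if $\Theta$ stays bounded, then $n$ stays bounded and $\Theta/n\to1$, and the upper bound $n$ applies. ∎

### A.5 Proof of Proposition 3.3

**(a)** Lemma A.1 with $f=1$ gives separation $g+(t^2-1)_+$ at each eigenvalue, up to an arbitrarily small error. Write $w=j(1)$. By (6),
$$\frac{1+j(t)}{1+g+(t^2-1)_+}\le\frac{1+w}{1+g}=\frac{(1+w)^2}{1+w+w^2}\le\frac43 .$$

**(b)** Let $T$ have eigenvalues $i/n$ for $0\le i<n$, with a uniformly random eigenbasis. For any filter, $F(t)=\sum|\gamma_k|t^k$ increases on $[0,1]$, and Hilbert's inequality gives $\int_0^1F^2\le\pi\|f\|^2$. Hence
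$$\operatorname{tr}J_f\le\frac{g}{\|f\|^2}\sum_iF(i/n)^2\le\pi ng=20\pi .$$
In the Gaussian model, the mutual information between $y$ and the representation is at most $\frac12\log\det(I+J_f)\le10\pi$. Fano's inequality bounds the accuracy by $(10\pi+\log2)/\log C$.

For matrix filters, sum (5) over the eigenvalues below $1-10s$. This gives $\operatorname{tr}J^*\ge(4.95-o(1))\log n$, while $\|J^*\|=O(n^{-1/2})$.

Write a uniform unit vector $v$ as a normalized Gaussian. The tail bounds for weighted chi-square sums (Laurent & Massart, 2000) give
$$\Pr\big(n\,v^\top J^*v<0.9\operatorname{tr}J^*\big)\le2e^{-c\operatorname{tr}J^*/\|J^*\|}$$
for an absolute $c>0$. Each difference $\varphi(a)-\varphi(b)$ has squared norm $2C$. A union bound therefore gives an eigenbasis in which all pairs of classes have squared Mahalanobis distance above $8.5\log n$. The same holds at some finite depth. The nearest-mean classifier is linear and errs with probability at most $n\exp(-8.5\log n/8)\to0$. ∎

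### A.6 Proof of Theorem 4.1

Taking $T=tI$ shows that the frozen price of $f$ is $\sup_tp_f(t)$ for every $C$. This is at least $\Pi_{\rm ad}(C',s)$ for every $C'$. Letting $C'\to\infty$ in Theorem 3.2 gives the lower bound.

For the upper bound, recall that the $c_i$ decrease and that
$$\sum_{i\ge0}c_ix^i=(1-x)^{-1/2},\qquad\sum_{i<m}c_i=2mc_m,\qquad\frac1{4i}\le c_i^2\le\frac1{\pi i}\quad(i\ge1).$$
Write $f(t)=F(x)$ with $x=t^2$. We first show that $gf(t)^2\ge j(t)$ for all real $t$.

- If $x^m\le1/2$, the missing tail is at most $c_mx^m/(1-x)\le c_m\sum_{i<m}x^i$. So $F^2\ge1/(1-x)$, and (5) applies.
- If $2^{-1/m}\le x\le1$, monotonicity gives $F^2\ge1/(1-2^{-1/m})\ge m/\log2\ge j(1)/g$.
- If $x>1$, use $F(1)=3mc_m$ and $F'(1)\ge m(m-1)c_m$. As $m\ge2$, these give $2F(1)F'(1)\ge\frac34m^2\ge1/g$. Convexity of $F^2$ and (6) yield $gF(x)^2\ge j(1)+x-1\ge j(t)$.

So the first term of (7) is at most
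$$\|f\|^2=\sum_{i<m}c_i^2+5mc_m^2\le1+\frac{6+\log(m-1)}\pi\le\frac\ell\pi+3 .$$

The depth is $K=2(m-1)\le2.4/s$. For $|t|\le1$ we have $|f_k(t)|\le f(t)$, because the even coefficients decrease. For $|t|>1$ we have $|f_k(t)|\le|t|^{-k}f(t)$, and hence $\|D_tf\|^2/f(t)^2\le\min\{K,1/(t^2-1)\}$. In both cases, (6) bounds the second term of (7) by $Kj(1)+1<5$. ∎

### A.7 Proof of Theorem 4.2

Let $w(\omega)=\frac12\operatorname{sech}(\pi\omega/2)$. Then
$$\operatorname{sech}u=\int e^{\mathrm i\omega u}w(\omega)\,d\omega,\qquad \Phi(\Omega):=\int_{-\Omega}^\Omega w=\frac2\pi\arctan\sinh\frac{\pi\Omega}2 .$$
The claimed limit is $\Phi(\pi\alpha)$. Write $E_u=e_{\tanh u}$, and let $\mathcal P$ be the orthogonal projection onto the span of the filters. Since $\Pi^{(r)}_{\rm ad}\le\Pi^{(r)}_{\rm fr}$, the following two bounds suffice.

**Adapted filters cannot do better.** Let $I$ be the centered interval of length $\ell'=\ell-\sqrt\ell$. Give $T$ the eigenvalues $\tanh u_i$, with the $u_i$ equally spaced in $I$. By (5), price $\Pi$ requires $\|\mathcal PE_{u_i}\|^2\ge(1-o(1))/\Pi$ for every $i$. The spacing tends to zero and $u\mapsto E_u$ is $1$-Lipschitz. Hence
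$$\frac1\Pi\le\frac1{\ell'}\int_I\|\mathcal PE_u\|^2\,du+o(1).$$

Since $\mathcal P$ has rank at most $r$, the integral is at most the sum of the $r$ largest eigenvalues of the kernel $\operatorname{sech}(u-v)$ on $I$. Let $v_1,\dots,v_r$ be orthonormal eigenfunctions for them, and put
$$b(\omega)=\sum_i\Big|\int_Iv_i(u)e^{\mathrm i\omega u}\,du\Big|^2 .$$
The eigenvalue sum is $\int wb$. Bessel's inequality gives $b\le\ell'$, and Plancherel's identity gives $\int b=2\pi r$. Since $w$ decreases in $|\omega|$, we obtain $\int wb\le\ell'\Phi(\pi r/\ell')$. Thus $1/\Pi\le\Phi(\pi\alpha)+o(1)$.

**Frozen filters attain the limit.** Fix $0<\Omega<\pi\alpha$ and $\Lambda\ge2$. We cover three ranges of $t$.

*Range $|t|\le1-\Lambda s$.* The map $E_u\mapsto e^{\mathrm i\omega u}$ preserves inner products, and both families have dense span. It therefore extends to a unitary map from square-summable complex power series onto $L^2(w)$. Real series correspond to functions with $F(-\omega)=\overline{F(\omega)}$.

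Take the real series corresponding to the orthonormal functions
$$(2\Omega w(\omega))^{-1/2}\,\mathbf 1_{|\omega|\le\Omega}\,e^{\mathrm i\omega k\pi/\Omega},\qquad k\in\mathbb Z,\quad |k\pi/\Omega|\le\ell/2+\sqrt\ell .$$
There are $(1+o(1))\Omega\ell/\pi$ of them. Their inner products with $E_u$ are Fourier coefficients of $\sqrt w\,e^{\mathrm i\omega u}$ on $[-\Omega,\Omega]$. The squares of all these coefficients sum to $\Phi(\Omega)$. Integration by parts bounds the $k$th one by $O(1/(1+|u-k\pi/\Omega|))$.

So $\|\mathcal PE_u\|^2\ge\Phi(\Omega)-o(1)$ uniformly for $|u|\le\ell/2$, which covers the present range. This remains true after approximating the series closely by polynomials. Finally, $\|D_tf\|\le\|f\|/(1-|t|)$ for every $f$. By (5), the filter $f=\mathcal Pe_t$ satisfies
$$\frac{j_f(t)}{j(t)}\ge\frac{\Phi(\Omega)-o(1)}{1+\Lambda^{-2}}.$$

*Range $\big||t|-1\big|\le\Lambda s$.* By symmetry, take $t=1+xs$ with $|x|\le\Lambda$. Let $\beta=1-\eta s$ with $\eta>\max(x,0)$. Then $\beta t<1$, and uniformly on compact sets of $(x,\eta)$,
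$$\frac{j_{e_\beta}(t)}s=\frac{s(1-\beta^2)}{(1-\beta t)^2+g\beta^2}\to\frac{2\eta}{(\eta-x)^2+1},\qquad\frac{j(t)}s\to x+\sqrt{1+x^2}.$$
The two limits agree at $\eta=\sqrt{1+x^2}$. By compactness, finitely many truncated filters $e_{\pm\beta}$ give price at most $1+1/\Lambda$ throughout this range for small $s$. Their number depends only on $\Lambda$.

*Range $|t|\ge1+\Lambda s$.* Here (6) gives $j(t)\le(1+1/\Lambda)(t^2-1)$. The filter $f=z^K$ has
$$\frac1{j_f(t)}\le\frac1{gt^{2K}}+\frac1{t^2-1}.$$
For large $K$, its price is at most $1+2/\Lambda$ throughout the range.

For small $s$ we have used at most $r$ filters in total. Let $s\to0$, then $\Lambda\to\infty$ and $\Omega\uparrow\pi\alpha$. ∎

### A.8 Proof of Theorem 4.3

For $f=1+z^2/\lambda$, equation (1) gives
$$J_f^{-1}=(\lambda I+T^2)^{-1}\big[(\lambda^2+1)G^{-1}+I+T^2\big](\lambda I+T^2)^{-1}.$$
Since $I\preceq\lambda G^{-1}$, the bracket is at most $(1+\lambda^{-1}+\lambda^{-2})(\lambda^2G^{-1}+T^2)$. Put
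$$X=\begin{pmatrix}\sqrt\lambda\,I\\T\end{pmatrix},\qquad\Sigma=\begin{pmatrix}\lambda G^{-1}&0\\0&I\end{pmatrix},\qquad U=X(X^\top X)^{-1/2}.$$
Then
$$X^\top X=\lambda I+T^2,\qquad X^\top\Sigma X=\lambda^2G^{-1}+T^2,\qquad X^\top\Sigma^{-1}X=G+T^2 .$$

The spectrum of $\Sigma$ lies in $[1,\kappa]$, so $\Sigma+\kappa\Sigma^{-1}\preceq(1+\kappa)I$. With $Y=U^\top\Sigma^{-1}U$, this gives the matrix Kantorovich inequality
$$U^\top\Sigma U\preceq(1+\kappa)I-\kappa Y\preceq\frac{(1+\kappa)^2}{4\kappa}Y^{-1}.$$
Multiply on both sides by $(X^\top X)^{-1/2}$ and invert. This proves the upper bound.

For the converse, let $C=3$ and $T=\operatorname{diag}(0,t)$. Let $G$ have eigenvalues $\lambda$ and $\lambda/\kappa$ along $(1,1)$ and $(1,-1)$. A filter of finite price has $f(T)$ invertible. Since $|f(0)|\le\|f\|$, equation (1) gives
$$(J_f^{-1})_{11}\ge(G^{-1})_{11}=\frac{1+\kappa}{2\lambda}.$$
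On the other hand, $J^*\succeq J_1=G+\operatorname{diag}(0,ct^2)$ for a constant $c>0$. As $t\to\infty$,
$$(J_1^{-1})_{11}\to\frac1{G_{11}}=\frac{2\kappa}{\lambda(1+\kappa)}.$$
The price is at least $(J_f^{-1})_{11}/(J_1^{-1})_{11}$, which proves the claim. For $C>3$, extend $G$ by a block $\lambda I$ and $T$ by a zero block. ∎

## Appendix B. Limitations

**Model.** The classes are balanced and have equal expected degrees, and $N\to\infty$ before the depth grows. At finite degree, the results concern exact-distance hop sums and their separation matrices. The statements about accuracy and normalized adjacency powers are for the large-degree model. The lower bounds require a degree large enough to realize the chosen $T$.

**Benchmark.** We compare with matrix-valued linear filters. Nonlinear message passing, including edge reweighting by pseudo-labels, can be stronger. We assume an optimally refitted classifier, do not study how to fit it without labels, and report no experiments.

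**Remaining case.** Theorem 3.2 treats one filter and every $C$, while Theorem 4.2 treats many filters and $C\gg\ell$. We have not determined the exact price when $r$ and $C$ are both of order $\ell$.
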